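# THE APPROXIMATION THRESHOLD OF RENT RECOVERABLE ROBUST SHORTEST PATHS UNDER THE UNIQUE GAMES CONJECTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the rent recoverable robust shortest path problem, a path is reserved at a rental factor $\alpha$ and may be left, at an inflation factor $\beta$, once the arc costs are known. For $\Gamma$-scenarios, Puhl proved NP-hardness when $3\alpha+\beta<2$ and gave an approximation algorithm with factor $\rho=\min\{2+\beta,1/\alpha\}$.

We show for all fixed rational $0<\alpha<1$ and $\beta\ge0$ that no deterministic polynomial algorithm achieves a constant factor below $\rho$, assuming the Unique Games Conjecture and $\mathbf P\ne\mathbf{NP}$.

For $(1-\alpha)^2<\alpha(1+\beta)$, we give a randomized polynomial algorithm whose expected factor is below $\rho$ by a small explicit constant.

## 1. Introduction

A route through a network often has to be booked before its costs are known. Strictly robust optimization requires the traveller to follow the booked route in every scenario. Recoverable robustness, due to Liebchen et al. [12], also allows a reaction to the scenario and accounts for its price.

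Puhl [18] applied this concept to shortest paths in two ways; see also the journal version [4]. Her first model limits the number of new arcs in the recovery. It and its variants have since been studied by Nasrabadi and Orlin [14] and by Jackiewicz, Kasperski and Zieliński [7, 8]. Grüne and Wulf [6] treat similar models for many other problems. Her second model allows any recovery but charges extra for new arcs. This model is our subject.

**Rent-RRSP.** We use the scenario sets of Bertsimas and Sim [3]. All paths are simple, and parallel arcs are allowed.

**Definition 1.1** (Rent-RRSP with $\mathcal S_\Gamma$). Fix a rational *rental factor* $0<\alpha<1$ and a rational *inflation factor* $\beta\ge0$. An instance consists of a directed graph $G=(V,A)$, vertices $s$ and $t$, rational bounds $0\le\underline c_a\le\overline c_a$ for $a\in A$, and an integer $0\le\Gamma\le|A|$. A scenario $S\in\mathcal S_\Gamma$ assigns costs $c^S_a\in[\underline c_a,\overline c_a]$, at most $\Gamma$ of which exceed their lower bounds. Let $\mathcal P$ be the set of $(s,t)$-paths. The *implementation costs* of $p\in\mathcal P$ in $S$ are
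$$c_I^S(p)=\min_{q\in\mathcal P}\big[(1-\alpha)\,c^S(q\cap p)+(1+\beta)\,c^S(q\setminus p)\big].$$
We seek a path minimizing the *total costs*
$$c(p)=\max_{S\in\mathcal S_\Gamma}\big[\alpha\,c^S(p)+c_I^S(p)\big].$$
The minimum is denoted by $\mathrm{OPT}$.

An algorithm has to return only the path $p$, since the best recovery in a given scenario is a shortest path computation.

Puhl showed that the problem is strongly NP-hard if $3\alpha+\beta<2$ [18, Theorem 3.4]. She also showed that a strictly robust shortest path is an approximation with factor
$$\rho=\min\{2+\beta,\;1/\alpha\}$$
[18, Theorem 3.5]. Her tightness example concerns this particular algorithm and $\alpha\ge1/2$. She remarks that some lower bound on the approximation factor can be derived, but does not state one. To our knowledge, neither a better factor nor a matching lower bound has appeared since.

**The Threshold.** Our main result closes this gap for all $\alpha$ and $\beta$. Assuming the Unique Games Conjecture (UGC) of Khot [10], a deterministic polynomial $(\rho-\varepsilon)$-approximation for any $\varepsilon>0$ implies $\mathbf P=\mathbf{NP}$, even on acyclic graphs (Theorem 2.2). A recent preprint of OpenAI [16] presents a proof of the UGC. With that result, $\mathbf P\neq\mathbf{NP}$ is the only assumption left. We keep the UGC as an explicit hypothesis. It enters only through Lee's hardness theorem for shortest path interdiction [11].

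Without the UGC we show, for $\beta>0$ and general graphs, that every factor below $(1+\beta)/(1+\alpha\beta)$ is NP-hard to achieve, already for $\Gamma=1$ (Theorem 2.3). This bound is at least $\rho/2$.

**Randomization.** The restriction to deterministic algorithms is necessary. Suppose that $(1-\alpha)^2<\alpha(1+\beta)$, which holds in particular whenever $\rho=1/\alpha$. Then a random choice between two efficiently computable paths has expected total costs at most $(\rho-\kappa)\,\mathrm{OPT}$, for a small explicit $\kappa=\kappa(\alpha,\beta)>0$ (Theorem 3.1).

Here the scenario is chosen after the random path is known. This differs from the mixed strategies in [9, 13], where the adversary knows only the distribution. Our gain is possible because it is hard to tell which of the two paths is better.

**Overview.** Section 2 contains the lower bounds, and Section 3 the randomized algorithm.

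## 2. The Approximability of the Rent-RRSP

**Basic Estimates.** We write $\bar\alpha=1-\alpha$, $\gamma=1+\beta$ and $\Delta_a=\overline c_a-\underline c_a$. Further, let
$$f(p,S)=\alpha c^S(p)+c_I^S(p),\qquad d(S)=\min_{q\in\mathcal P}c^S(q),\qquad R(p)=\max_{S\in\mathcal S_\Gamma}c^S(p).$$
The value $f(p,S)$ is nondecreasing in every arc cost. Hence we identify a scenario with a set $S\subseteq A$ of at most $\Gamma$ arcs, which are *raised* to their upper bounds. For a set $Z\subseteq A$ of any size, $c^Z$ is the cost function in which exactly the arcs of $Z$ are raised.

The definition gives
$$\bar\alpha\,d(S)\le c_I^S(p)\le\min\{\bar\alpha\,c^S(p),\ \gamma\,d(S)\}.\tag{1}$$
Since $c^S(p)\ge d(S)$, every path $p$ and every scenario $S$ satisfy
$$c(p)\ge\alpha R(p)\quad\text{and}\quad \mathrm{OPT}\ge d(S).\tag{2}$$
Consequently,
$$c(p)\le\min\{R(p),\ \alpha R(p)+\gamma\,\mathrm{OPT}\}.\tag{3}$$
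A path minimizing $R$ can be computed in polynomial time [3]. By (2) and (3), its total costs are at most $\rho\cdot\mathrm{OPT}$. This is Puhl's upper bound.

**The Matching Lower Bound.** We use the following hardness result for bicriteria shortest path interdiction.

**Theorem 2.1** (Lee [11]). *Assume the UGC, and let $K\ge2$ be a fixed integer. From a Boolean formula $\varphi$ one can compute in polynomial time an acyclic directed graph $H$ with a source, a sink and nonnegative rational arc lengths, and an integer $1\le b\le|A(H)|$, such that:*

*(a) If $\varphi$ is satisfiable, then deleting a suitable set of at most $b$ arcs leaves no source-sink path of length less than $1$.*

*(b) If $\varphi$ is unsatisfiable, then deleting any set of at most $Kb$ arcs leaves a source-sink path of length at most $1/K$.*

These are the completeness and soundness of the reduction behind [11, Theorem 1.3(3)], in the version for arc deletion in acyclic graphs noted directly after that theorem. We have divided all lengths by Lee's length bound.

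**Theorem 2.2.** *Assume the UGC. Let $0<\alpha<1$ and $\beta\ge0$ be rational, and let $\varepsilon>0$. Unless $\mathbf P=\mathbf{NP}$, the Rent-RRSP with $\mathcal S_\Gamma$ has no deterministic polynomial approximation algorithm with factor $\min\{2+\beta,1/\alpha\}-\varepsilon$, even on acyclic graphs.*

The proof offers the algorithm a sequence of candidate paths. Each is slightly more expensive than its predecessor, but raising its costs takes a much larger budget. There is also an almost free bypass, and it is hard to determine how much budget remains after closing it.

If this remainder suffices to raise one candidate but not the next, then the next is better by a factor close to $\rho$. If the bypass cannot be closed at all, then the first candidate is better than the last by such a factor. So whichever candidate the algorithm returns, it rules out one possibility. This information suffices to decide SAT.

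*Proof.* Suppose that such an algorithm exists. Fix an integer $m\ge3$ with
$$\frac{\rho}{1+(\gamma+3\rho)/(\alpha m)}>\rho-\varepsilon,\tag{4}$$
and put $K=m^{m+1}$. We construct one instance from $m$ formulas $\varphi_1,\dots,\varphi_m$.

Theorem 2.1 yields graphs $H_i$ and budgets $b_i$. Let $b=b_1\cdots b_m$, and replace each arc of $H_i$ by $b/b_i$ parallel copies. Now (a) and (b) hold for all $H_i$ with the common budget $b$. Set $\Gamma=Kb$ and
$$N_i=b\,m^i,\qquad r_i=1+\frac{(i-1)(\rho-1)}m\qquad(i=1,\dots,m+1).$$
Thus $N_{m+1}=\Gamma$ and $1=r_1<\dots<r_{m+1}=\rho$. For $i\le m$ let $L_i=b+N_1+\dots+N_i$. Then
$$L_i\le 2N_{i+1}/m<\Gamma.\tag{5}$$

The graph $G$ consists of $m+2$ parts, which have only $s$ and $t$ in common.

- For $i=1,\dots,m+1$, the *candidate* $p_i$ is an $(s,t)$-path with $N_i$ arcs. Each has the cost interval $[\alpha r_i/N_i,\ r_i/N_i]$.
- The *bypass* is a series composition of $m$ *stages*. Stage $i$ consists of $H_i$ and a *block* of $\Gamma-L_i$ parallel arcs from the source to the sink of $H_i$. With $\Omega=\rho/\alpha\ge1$, an arc of $H_i$ of length $\ell$ has the interval $[\ell,\ell+\Omega]$, and an arc of a block has the interval $[0,\Omega]$.

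Blocks of parallel arcs are also used in [18] to consume budget. The graph $G$ is acyclic. Since $m$ is constant, it has polynomial size.

*1. Observation:* The algorithm returns a candidate.

*Proof:* By (3), $\mathrm{OPT}\le R(p_1)=1$. By (2), every path through the bypass has total costs at least $\alpha\Omega=\rho$. △

*2. Observation:* Let $0\le i\le m$. If $\varphi_j$ is unsatisfiable for all $j>i$, then
$$c(p_{i+1})\le\alpha r_{i+1}+\frac{\gamma+2\rho}m .$$

*Proof:* Consider a scenario $S$. Suppose first that $S$ contains the whole block of a stage $j\le i$. Then it raises at most $L_j\le L_i$ arcs of $p_{i+1}$. By (1) and (5),
$$f(p_{i+1},S)\le c^S(p_{i+1})\le\alpha r_{i+1}+2\rho/m.$$

Otherwise each stage $j\le i$ can be crossed at cost $0$. By (b), each stage $j>i$ can be crossed at cost at most $1/K$, because $|S|\le Kb$. Hence $d(S)\le m/K\le1/m$, and (1) gives $f(p_{i+1},S)\le\alpha r_{i+1}+\gamma/m$. △

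*3. Observation:* If $i\le m$ and $\varphi_i$ is satisfiable, then $c(p_i)\ge\rho\,\alpha r_i$. Moreover, $c(p_{m+1})\ge\rho\,\alpha$ always holds.

*Proof:* The second claim follows from (2) and $R(p_{m+1})=\rho$.

For the first, let $S$ consist of the block of stage $i$, the arcs of $H_i$ given by (a), and all arcs of $p_1,\dots,p_i$. These are at most $(\Gamma-L_i)+L_i=\Gamma$ arcs. In $S$ the path $p_i$ costs $r_i$. Every other path is arc-disjoint from $p_i$, and we have the following bounds:

- A path through the bypass costs at least $1$ in stage $i$.
- A candidate $p_j$ with $j<i$ costs $r_j\ge1$.
- A candidate $p_j$ with $j>i$ costs at least $\alpha r_j$.

As $\alpha r_i\le\alpha\rho\le1$, all these paths cost at least $\alpha r_i$. Therefore
$$f(p_i,S)\ge\alpha r_i+\min\{\bar\alpha r_i,\ \gamma\alpha r_i\}=\rho\,\alpha r_i.\qquad\triangle$$

*4. Observation:* If the algorithm returns $p_{m+1}$, then one of the formulas is satisfiable. If it returns $p_i$ with $i\le m$ and $\varphi_i$ is satisfiable, then some $\varphi_j$ with $j>i$ is satisfiable too.

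*Proof:* If all formulas are unsatisfiable, the second observation with $i=0$ gives $\mathrm{OPT}\le\alpha+(\gamma+2\rho)/m$. By the third observation and (4), $c(p_{m+1})>(\rho-\varepsilon)\mathrm{OPT}$.

Now let $\varphi_i$ be satisfiable and all later formulas unsatisfiable. Since $r_{i+1}\le r_i+\rho/m$ and $r_i\ge1$, the second observation gives
$$\mathrm{OPT}\le\alpha r_i+\frac{\gamma+3\rho}m\le\alpha r_i\Big(1+\frac{\gamma+3\rho}{\alpha m}\Big).$$
By the third observation and (4), $c(p_i)>(\rho-\varepsilon)\mathrm{OPT}$. △

We finish with the pruning of the self-reduction tree known from P-selective and membership comparable sets [19, 1, 2, 15]. To decide a formula $\varphi$ with $n$ variables, we maintain a list that contains a satisfiable formula if and only if $\varphi$ is satisfiable. Initially the list contains only $\varphi$.

For each variable in turn, replace every formula in the list by the two formulas obtained by fixing this variable. Then, while the list has at least $m$ entries, run the algorithm on the instance built from $m$ of them. If it returns $p_{m+1}$, accept $\varphi$. If it returns $p_i$ with $i\le m$, delete $\varphi_i$ from the list. Both actions are correct by the fourth observation.

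The list never has more than $2m$ entries, so there are at most $2mn$ calls. At the end no variables remain, and we evaluate the entries directly. This decides SAT in polynomial time. □

**A Bound Without the UGC.** In graphs with cycles, it is already hard to rent an arc that the recovery will need. We show this by a reduction from two disjoint paths, a problem used in [4, 14] for the model with a bounded number of new arcs.

**Theorem 2.3.** *Let $0<\alpha<1$ and $\beta>0$ be rational. Unless $\mathbf P=\mathbf{NP}$, the Rent-RRSP with $\mathcal S_\Gamma$ and $\Gamma=1$ has no deterministic polynomial approximation algorithm with a factor below $(1+\beta)/(1+\alpha\beta)$. This number is at least $\rho/2$.*

*Proof.* Let $D$ be a directed graph with distinct vertices $s_1,t_1,s_2,t_2$. Deciding whether $D$ has vertex-disjoint $(s_1,t_1)$- and $(s_2,t_2)$-paths is NP-complete [5]. We may assume that no arc leaves $t_1$.

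Put $x=\gamma/\bar\alpha$ and $t=t_2$, and give all arcs of $D$ fixed cost $0$. Add a vertex $s$, an arc $e=(s,s_1)$ with interval $[0,x]$, and an arc $g=(t_1,s_2)$ with fixed cost $1$. Also add two *auxiliary* arcs $(s,t_1)$ and two auxiliary arcs $(s_2,t)$, each with interval $[0,x/\alpha]$. Every $(s,t)$-path contains $e$ or $g$.

If the disjoint paths exist, they form a path $p$ together with $e$ and $g$. If $e$ is not raised, $p$ costs $1$. If $e$ is raised, we recover through $g$ and two auxiliary arcs, and pay $\alpha(x+1)+\bar\alpha$ in total. Thus $\mathrm{OPT}\le\alpha x+1$.

A path containing an auxiliary arc has total costs at least $x$ by (2). A path without $g$ contains $e$, and raising $e$ shows that its total costs are at least $\alpha x+\min\{\bar\alpha x,\gamma\}=x$. So every path with total costs below $x$ contains the two disjoint paths. Any factor below
$$\frac{x}{\alpha x+1}=\frac{1+\beta}{1+\alpha\beta}$$
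therefore decides their existence. Finally, $\rho(1+\alpha\beta)\le(2+\beta)+\beta=2(1+\beta)$. □

## 3. The Rent-RRSP And Randomization

Throughout this section we assume $\bar\alpha^2<\alpha\gamma$. Define
$$M=\min\{\bar\alpha,\alpha\gamma\}=\alpha(\rho-1),\qquad u=\frac{M-\bar\alpha+\bar\alpha^2M/(\alpha\gamma)}{\alpha+\beta},$$
$$\mu=M-\bar\alpha(1-u),\qquad \eta=\frac{\mu\,\alpha^2\bar\alpha}{16\gamma}.$$
If $M=\bar\alpha$, then $u=\bar\alpha^3/(\alpha\gamma(\alpha+\beta))\le1/\alpha$ and $\mu=\bar\alpha u$. If $M=\alpha\gamma$, then $u=\alpha$ and $\mu=\alpha\gamma-\bar\alpha^2$. In both cases $0<\mu\le u\le 1/\alpha$, and hence $0<\eta\le\alpha/16$.

**Theorem 3.1.** *Let $0<\alpha<1$ and $\beta\ge0$ be rational with $(1-\alpha)^2<\alpha(1+\beta)$. For every instance of the Rent-RRSP with $\mathcal S_\Gamma$, Algorithm 1 computes in polynomial time a random path $p$ with*
$$\mathbb E[c(p)]\le(\rho-\eta/4)\cdot\mathrm{OPT}.$$

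The gain is small, and we have not optimized it. For $\alpha=1/2$ and $\beta=0$ the factor is $2-2^{-11}$.

**The Two Paths.** The first path $p_0$ minimizes $R$. If $R(p_0)=0$, it is optimal. Otherwise we scale the costs so that $R(p_0)=1$, which gives $\mathrm{OPT}\ge\alpha$.

The second path is suggested by the proof of Theorem 2.2. It almost minimizes $R$, and as many raised arcs as possible are needed to lift its costs from a low level $u_0$ to a high level $v$. We take
$$u_0=u-7\eta/\alpha^2>0,\qquad v=1-3\eta/\alpha.$$
For $F\subseteq A$, let $\mathrm{top}_j(F)$ be the largest value of $\Delta(F')$ over all $F'\subseteq F$ with $|F'|\le j$. For a pair $(p,Z)$ with $p\in\mathcal P$ and $Z\subseteq p$, and for $k\ge1$, consider the conditions
$$\begin{aligned}
&(\mathrm A)&& R(p)\le1+\eta,\\
&(\mathrm B_k)&& \max\{u_0,c^Z(p)\}+\mathrm{top}_{k-1}(p\setminus Z)\le v,\\
&(\mathrm C_k)&& \mathrm{top}_k(p\setminus Z)\le1+\eta-u_0.
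\end{aligned}$$
The pair *has rank $2k-1$* if it satisfies $(\mathrm A)$ and $(\mathrm B_k)$. It *has rank $2k$* if it also satisfies $(\mathrm C_k)$. A pair may have several ranks. It *nearly has* a rank if the corresponding conditions hold after adding $\eta$ to their right-hand sides.

**Lemma 3.2.** *Given $1\le h\le2\Gamma+1$, one can in polynomial time either find a pair that nearly has rank $h$, or correctly report that no pair has rank $h$.*

*Proof.* We combine the thresholds of [3] with the usual rounding for multicriteria paths [17]. With $\Theta=\{0\}\cup\{\Delta_a:a\in A\}$ we have
$$\mathrm{top}_j(F)=\min_{\theta\in\Theta}\Big[j\theta+\sum_{a\in F}\max\{\Delta_a-\theta,0\}\Big].$$
Also, $R(p)=\underline c(p)+\mathrm{top}_\Gamma(p)$. Enumerate one threshold for each of the at most three terms $\mathrm{top}_j$. Split $(\mathrm B_k)$ into two inequalities, and replace each arc by two parallel copies that record whether it belongs to $Z$. We obtain at most four constraints, each bounding a sum of nonnegative arc weights along the path by a number at most $2$.

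Round the weights down to multiples of $\eta/|V|$. A walk satisfying the rounded constraints can be found, if one exists, by searching the polynomially many states that consist of a vertex and the partial sums. If a pair has rank $h$, the search succeeds for some choice of thresholds.

Whenever it succeeds, remove the cycles of the walk. This increases no sum, and undoing the rounding then adds less than $\eta$ to each sum. The resulting pair nearly has rank $h$. □

---

**Algorithm 1** Two Paths

**Input:** An instance of the Rent-RRSP with $\mathcal S_\Gamma$.

**Output:** A first stage path.

**1. Step:** Compute a path $p_0$ minimizing $R$. If $R(p_0)=0$, return it. Otherwise scale to $R(p_0)=1$.

**2. Step:** Apply Lemma 3.2 to the ranks $1,\dots,2\Gamma+1$. Let $h$ be the largest rank for which a pair is found, and let $(p_1,Z)$ be that pair. If none is found, put $h=0$ and $p_1=p_0$.

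**3. Step:** Return $p_1$ with probability $\lambda=1/(2+2\rho)$, and $p_0$ otherwise.

---

**The Analysis.** We always have $R(p_1)\le1+2\eta$, and no pair has a rank in $\{h+1,\dots,2\Gamma+1\}$. By (3), the factor of $p_0$ can be close to $\rho$ only if $\mathrm{OPT}$ is close to $\alpha$. In that case $p_1$ does better.

**Lemma 3.3.** *If $\mathrm{OPT}\le\alpha(1+\eta)$, then $c(p_1)\le\alpha\rho-\eta$.*

*Proof.* Let $p^*$ be optimal. By (2), it satisfies $(\mathrm A)$. Suppose that a scenario $S$ has $f(p_1,S)>\alpha\rho-\eta=\alpha+M-\eta$. Write $I=c_I^S(p_1)$. Since $R(p_1)\le1+2\eta$,
$$I>M-3\eta.\tag{6}$$
We will contradict (6) by moving part of the budget of $S$ from $p_1$ to $p^*$. Arcs of $p_1$ are charged with the factor $\bar\alpha\le\gamma$ in the recovery. Hence, for all $B\subseteq S\cap p_1$ and $q\in\mathcal P$,
$$I\le\bar\alpha\,\Delta(B\cap q)+\gamma\,c^{S\setminus B}(q).\tag{7}$$

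*1. Observation:* $c^S(p_1)>v+\eta$.

*Proof:* If $M=\bar\alpha$, then $c^S(p_1)\ge f(p_1,S)>1-\eta$. If $M=\alpha\gamma$, then (1) and (2) give $I\le\gamma\,\mathrm{OPT}\le M(1+\eta)\le M+\eta$, and so $\alpha c^S(p_1)>\alpha-2\eta$. In both cases $c^S(p_1)>1-2\eta/\alpha\ge v+\eta$. △

*2. Observation:* For every $B\subseteq S\cap p_1$ we have $c^{S\setminus B}(p^*)\ge u_0$.

*Proof:* Put $y=c^S(p^*)$ and $y'=c^{S\setminus B}(p^*)$. By (1) and (6), $d(S)>(M-3\eta)/\gamma$. Also by (1), $\alpha y+\bar\alpha d(S)\le\mathrm{OPT}\le\alpha(1+\eta)$. Therefore
$$y\le1-\frac{\bar\alpha M}{\alpha\gamma}+\frac{4\eta}\alpha.$$
Inequality (7) with $q=p^*$ reads $I\le\bar\alpha(y-y')+\gamma y'=\bar\alpha y+(\alpha+\beta)y'$. With (6) we get
$$(\alpha+\beta)y'>M-\bar\alpha+\frac{\bar\alpha^2M}{\alpha\gamma}-\frac{7\eta}\alpha=(\alpha+\beta)u-\frac{7\eta}\alpha.$$
The claim follows from $\alpha+\beta\ge\alpha$. △

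*3. Observation:* There are a set $B\subseteq S\cap p_1$ and a scenario $S'\supseteq S\setminus B$ with
$$\Delta(B)\le1+2\eta-u_0\quad\text{and}\quad c^{S'}(p^*)>v.$$

*Proof:* Let first $h=0$. The second observation gives $u_0\le c^S(p^*)\le1+\eta$. The pair $(p^*,S\cap p^*)$ does not have rank $1$, so $c^S(p^*)>v$. Take $B=\emptyset$ and $S'=S$.

Now let $h\in\{2k-1,2k\}$ with $k\ge1$. The set $(S\cap p_1)\setminus Z$ has at least $k$ arcs. Otherwise the relaxed condition $(\mathrm B_k)$ would give
$$c^S(p_1)\le c^Z(p_1)+\mathrm{top}_{k-1}(p_1\setminus Z)\le v+\eta,$$
contrary to the first observation. In particular $k\le\Gamma$, so no pair has rank $h+1$.

Choose a set $B_0$ of $k$ arcs of $(S\cap p_1)\setminus Z$, and put $Y=(S\setminus B_0)\cap p^*$. The second observation gives $c^Y(p^*)\ge u_0$. Since $|Y|+k\le\Gamma$,
$$c^Y(p^*)+\mathrm{top}_k(p^*\setminus Y)\le R(p^*)\le1+\eta.$$
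Thus $(p^*,Y)$ satisfies $(\mathrm A)$ and $(\mathrm C_k)$. Put $j=k$ if $h=2k$, and $j=k-1$ if $h=2k-1$. As $(p^*,Y)$ does not have rank $h+1$, it violates $(\mathrm B_{j+1})$. That is,
$$c^Y(p^*)+\mathrm{top}_j(p^*\setminus Y)>v.$$

Let $B$ consist of $j$ arcs of $B_0$. Obtain $S'$ from $S\setminus B$ by adding at most $j$ arcs that attain $\mathrm{top}_j(p^*\setminus Y)$. Then $|S'|\le\Gamma$ and $Y\subseteq S'$, so $c^{S'}(p^*)>v$. Finally,
$$\Delta(B)\le\mathrm{top}_j(p_1\setminus Z)\le1+2\eta-u_0.$$
The last inequality follows from the relaxed condition $(\mathrm C_k)$ if $j=k$, and from the relaxed condition $(\mathrm B_k)$ if $j=k-1$. △

Take $B$ and $S'$ from the third observation, and let $q$ be a shortest path in $S'$. By (1),
$$\bar\alpha\,d(S')\le\mathrm{OPT}-\alpha v\le4\eta.$$
Since $S\setminus B\subseteq S'$, we have $c^{S\setminus B}(q)\le d(S')$. Now (7) gives
$$I\le\bar\alpha(1+2\eta-u_0)+\frac{4\gamma\eta}{\bar\alpha}\le\bar\alpha(1-u)+\frac{9\eta}{\alpha^2}+\frac{4\gamma\eta}{\bar\alpha}.$$
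Together with (6), this yields
$$\mu<\eta\Big(3+\frac9{\alpha^2}+\frac{4\gamma}{\bar\alpha}\Big)\le\frac{16\gamma\,\eta}{\alpha^2\bar\alpha}=\mu,$$
a contradiction. □

*Proof of Theorem 3.1.* The running time is polynomial by [3] and Lemma 3.2.

Suppose first that $\mathrm{OPT}\le\alpha(1+\eta)$. Lemma 3.3 and $\mathrm{OPT}\ge\alpha$ give $c(p_1)\le(\rho-\eta/\alpha)\mathrm{OPT}$, while $c(p_0)\le\rho\,\mathrm{OPT}$. The expected factor is at most $\rho-\lambda\eta/\alpha$. This suffices, since $\lambda/\alpha=1/(2\alpha+2\alpha\rho)\ge1/4$.

Now let $\mathrm{OPT}>\alpha(1+\eta)$, and put $\eta'=\eta/(1+\eta)\ge\eta/2$. For a path $p$ with $z=\alpha R(p)/\mathrm{OPT}$, inequality (3) reads
$$c(p)\le\min\{z/\alpha,\ z+\gamma\}\cdot\mathrm{OPT}.$$
For $p_0$ we have $z\le1-\eta'$, so its factor is at most $\rho-\eta'$. For $p_1$ we have $z\le1+\eta'$, so its factor is at most $\rho(1+\eta')$. The expected factor is therefore at most
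$$\rho-(1-\lambda)\eta'+\lambda\rho\eta'=\rho-\eta'/2\le\rho-\eta/4.\qquad\square$$

For constant $\Gamma$, total costs can be computed by enumerating the scenarios. Returning the better of $p_0$ and $p_1$ then gives the factor $\rho-\eta/4$ deterministically, under the same condition on $\alpha$ and $\beta$.

## 4. Conclusions

Under the UGC and $\mathbf P\ne\mathbf{NP}$, the deterministic approximation threshold of the Rent-RRSP with $\Gamma$-scenarios is exactly $\min\{2+\beta,1/\alpha\}$, for all rational rental and inflation factors. If $(1-\alpha)^2<\alpha(1+\beta)$, a single random choice gives a strictly smaller expected factor.

We have not determined the best expected factor. It also remains open whether randomization helps when $(1-\alpha)^2\ge\alpha(1+\beta)$, and what the exact threshold is for constant $\Gamma$.
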